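# On the Convergence of First-Layer Training in Two-Layer Kolmogorov-Arnold Networks: A Proof by Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolmogorov-Arnold Networks (KANs) are trained by gradient methods on a nonconvex loss. The main theorem of Eshtehardian, Yassaee and Khalaj (2026) states that gradient descent on the first layer of a two-layer KAN converges linearly once the width is of order $d^2g^6n^2\lambda_0^{-2}\log(n/\delta)$. The standard proofs of such theorems confine the iterates to a ball and then show by induction that they never leave it.

We give a short, self-contained proof that needs neither the ball nor the induction. It rests on a one-line inequality: the least eigenvalue of the tangent kernel, minus a fixed multiple of the residual norm, never decreases along gradient descent. One application of Hoeffding's inequality at initialization then yields the theorem with its stated width and contraction factor. The proof also removes the restriction on the initialization variance and allows a larger learning rate.

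## 1 Introduction

Kolmogorov-Arnold Networks (Liu et al., 2025) build multivariate functions from sums and compositions of trainable univariate functions. As with ordinary neural networks, their training loss is nonconvex, so the success of gradient descent calls for an explanation.

For wide networks, the usual explanation is the tangent kernel (Jacot et al., 2018; Du et al., 2019; Arora et al., 2019; Chizat et al., 2019). Gao & Tan (2025) applied it to two-layer KANs with both layers trained. Wang et al. (2026) obtained a sublinear rate at polylogarithmic width under a separability assumption. Eshtehardian et al. (2026), abbreviated EYK below, considered the squared loss with a frozen second layer. Their main result, Theorem 4.2 of that paper, is the theorem we reprove.

These analyses of linear convergence face a circularity. The loss decays if the kernel stays positive definite, the kernel stays positive definite if the weights move little, and the weights move little if the loss decays. The most economical resolution we know is the trapping argument of Łojasiewicz (1963), combined with a local form of the gradient inequality of Polyak (1963). Versions appear in Oymak & Soltanolkotabi (2019, 2020), Nguyen (2021), Song et al. (2021), Liu et al. (2022) and Chatterjee (2022). Each selects a neighborhood of the initialization and proves that the trajectory remains in it.

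In this paper we compare the kernel with the residual directly, so the circularity does not arise. Our contributions are:

- We show that each gradient step lowers the least eigenvalue of the kernel by at most a fixed multiple of the amount by which it lowers the residual norm. This holds at every point of parameter space and at every width.
- We deduce the main theorem of EYK at full strength. The complete proof is Appendix A. Beyond calculus and linear algebra, it uses only Hoeffding's inequality.
- We drop the hypotheses that the initialization variance is small and that the basis functions vanish at zero. We also enlarge the learning rate from order $\lambda_0/(n^3d^2g^6)$ to $1/(3ndg^3)$.
- We recover the label-dependent rate of EYK as a supplement, with an explicit error term.

## 2 Preliminaries and Setup

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

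### 2.1 The Two-Layer KAN Architecture

With input dimension $d$, width $m$ and basis functions $\phi_1,\dots,\phi_g$, the network is

$$f(\boldsymbol x)=\frac1{\sqrt m}\sum_{p=1}^m\sum_{l=1}^g\beta_{pl}\,\phi_l\Big(\sum_{k=1}^d\sum_{j=1}^g\alpha_{pjk}\,\phi_j(x_k)\Big).$$

Fix data $(\boldsymbol x_i,y_i)_{i=1}^n$. Define the vectors $\boldsymbol\psi_i=(\phi_j(x_{ik}))_{j,k}$ and $\boldsymbol\alpha_p=(\alpha_{pjk})_{j,k}$ in $\mathbb R^{dg}$, and the functions $h_p=\sum_l\beta_{pl}\phi_l$. The output on sample $i$ is then

$$u_i(\boldsymbol\alpha)=\frac1{\sqrt m}\sum_{p=1}^m h_p(z_p^i),\qquad z_p^i=\langle\boldsymbol\alpha_p,\boldsymbol\psi_i\rangle. \tag{1}$$

### 2.2 Training Setup and Problem Formulation

Let $\boldsymbol r=\boldsymbol u-\boldsymbol y$ be the residual and $\mathcal L=\frac12\|\boldsymbol r\|^2$ the loss. The protocol is that of EYK.

1. **Initialization**: All coefficients are independent, with $\alpha_{pjk}(0)\sim\mathcal N(0,\sigma^2)$ and $\beta_{pl}$ uniform on $\{-1,+1\}$.
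2. **Training**: The signs $\beta_{pl}$ are frozen, and $\boldsymbol\alpha(t+1)=\boldsymbol\alpha(t)-\eta\nabla\mathcal L(\boldsymbol\alpha(t))$.

An argument $t$, as in $\mathcal L(t)$ or $\boldsymbol r(0)$, means evaluation at the iterate $\boldsymbol\alpha(t)$.

## 3 The KAN Tangent Kernel

Let $\boldsymbol J$ be the Jacobian of $\boldsymbol u$, whose rows are the gradients $\nabla u_i$. Then $\nabla\mathcal L=\boldsymbol J^T\boldsymbol r$. The tangent kernel is $\boldsymbol H=\boldsymbol J\boldsymbol J^T$, and by (1) its entries are

$$H_{ii'}=\frac1m\sum_{p=1}^m h_p'(z_p^i)\,h_p'(z_p^{i'})\,\langle\boldsymbol\psi_i,\boldsymbol\psi_{i'}\rangle. \tag{2}$$

As in EYK (Appendix A.1), the infinite-width kernel is $\boldsymbol H^\infty=\mathbb E\,\boldsymbol H(0)$. We write $\lambda_0=\lambda_{\min}(\boldsymbol H^\infty)$.

## 4 Theoretical Analysis

**Assumptions.** We use the assumptions of EYK, except that we do not require $\phi_l(0)=0$.

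1. **Basis Functions**: Each $\phi_l:\mathbb R\to\mathbb R$ is twice differentiable, and $|\phi_l|,|\phi_l'|,|\phi_l''|\le1$.
2. **Positive Definite Kernel**: $\lambda_0>0$.
3. **Bounded Data**: $|y_i|\le1$ for every $i$.

### 4.1 Global Convergence

**Theorem 4.1** (Convergence to Global Minimum). *Let $0<\delta\le1/4$, let $\sigma\ge0$ be arbitrary, and suppose that*

$$m\ge784\,\frac{d^2g^6n^2}{\lambda_0^2}\log\frac n\delta,\qquad 0<\eta\le\frac1{3ndg^3}.$$

*With probability at least $1-\delta$,*

$$\mathcal L(t+1)\le\Big(1-\frac{\eta\lambda_0}2\Big)\mathcal L(t)\qquad\text{for all }t\ge0,$$

*and $\boldsymbol\alpha(t)$ converges to a point of zero loss.*

This contains Theorem 4.2 of EYK. The width has the same order, and the contraction factor is identical. Equation (2) gives $\lambda_0\le H^\infty_{11}\le dg^3$, so every $\eta\le\lambda_0/(3n^3d^2g^6)$ is admissible. Their further conditions $m\gtrsim n$ and $\sigma=\mathcal O(\delta/\sqrt{mng^3d})$ are not needed. Taking $\delta\le1/4$ loses nothing in a statement whose failure probability is $\mathcal O(\delta)$.

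**Proof Sketch.** The loss is smooth on the whole parameter space, so every step decreases it (Lemma 4.2). That decrease bounds the drop in the least eigenvalue of the kernel during the same step (Lemma 4.3). The total drop is therefore controlled by the initial residual, and at the stated width the eigenvalue stays above $\lambda_0/2$ (Lemma 4.4). Appendix A contains all details.

The lemmas use the abbreviations

$$K=dg^2\sqrt{\frac nm},\qquad \tau=2\sqrt{\log\frac n\delta},\qquad \gamma=\frac{ndg^3\tau}{\sqrt m}.$$

The first two lemmas are deterministic. They hold for every width, every choice of signs and every starting point, and they do not use Assumption 2.

**Lemma 4.2** (Global Smoothness). *The map $\boldsymbol\alpha\mapsto\boldsymbol J$ is $K$-Lipschitz. If $0<\eta\le1/(3ndg^3)$, then*

$$\mathcal L(t+1)\le\mathcal L(t)-\frac\eta2\|\nabla\mathcal L(t)\|^2\qquad\text{for all }t\ge0.$$

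**Lemma 4.3** (Monotonicity). *If $0<\eta\le1/(3ndg^3)$, then*

$$\lambda_{\min}(\boldsymbol H(t))-4K\|\boldsymbol r(t)\|$$

*is nondecreasing in $t$.*

**Lemma 4.4** (Initialization). *For $0<\delta\le1/4$, with probability at least $1-\delta$,*

$$\|\boldsymbol H(0)-\boldsymbol H^\infty\|\le\gamma\qquad\text{and}\qquad\|\boldsymbol r(0)\|\le\tfrac32\,g\tau\sqrt n.$$

### 4.2 Label-Dependent Convergence Rate

The refinement in Theorem 4.6 of EYK also follows. It plays no part in the proof of Theorem 4.1.

**Theorem 4.5** (Label-Dependent Bound). *Assume the hypotheses of Theorem 4.1, and that $\phi_l(0)=0$ for all $l$. Let $(\lambda_i,\boldsymbol v_i)_{i=1}^n$ be orthonormal eigenpairs of $\boldsymbol H^\infty$. With probability at least $1-2\delta$, for all $t\ge0$,*

$$\Bigg|\,\|\boldsymbol r(t)\|-\sqrt{\sum_{i=1}^n(1-\eta\lambda_i)^{2t}(\boldsymbol v_i^T\boldsymbol y)^2}\,\Bigg|\le\epsilon:=\sigma g\sqrt{\frac{nd}\delta}+15\,g\tau^2\sqrt{\frac nm}\Big(\frac{ndg^3}{\lambda_0}\Big)^{3/2}.$$

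*If the data, the basis and $\delta$ are fixed, and $m\to\infty$ under these hypotheses with $\sigma=\mathcal O(m^{-1/2})$, then $\epsilon=\mathcal O(m^{-1/2})$.*

**Proof Sketch.** Following Arora et al. (2019) and EYK, we compare the residual with the linear recursion driven by $\boldsymbol H^\infty$ and sum the errors. See Appendix B.

## 5 Comparison and Discussion

### 5.1 Proof Comparison

Table 1: How each argument controls the trajectory.

| Argument | Domain of the estimates | Control of one step | Passage to all times |
|---|---|---|---|
| EYK; Gao & Tan (2025) | Neighborhood of the initialization | Linearized outputs with a remainder | Joint induction on loss and displacement |
| Oymak & Soltanolkotabi (2019) | Ball | Matrix recursion for the residual | Trapping by a distance-plus-residual potential |
| Chatterjee (2022) | Two nested balls | Taylor expansion of the loss | Łojasiewicz trapping |
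| This paper | Whole space | Taylor expansion of the loss | An unconditionally monotone quantity |

The closest earlier work is Oymak & Soltanolkotabi (2019). Their Theorem 2.1, supplied with the derivative and initialization bounds of Appendix A, already gives linear convergence at this order of width. Our contribution is the simpler argument.

Even when Lemmas 4.2 and 4.4 are granted, a trapping proof has four further tasks. It must choose a radius, bound the kernel throughout the ball, bound the path length under the hypothesis that the iterates have stayed inside, and close the induction. The single display (5) replaces all four. It assumes nothing about earlier iterates, and the distance $\|\boldsymbol\alpha(t)-\boldsymbol\alpha(0)\|$ never appears in the proof of Theorem 4.1.

**Remark 1** (Origin of the Ingredients). Deriving a linear rate from the descent lemma and a gradient inequality is due to Polyak (1963). Comparing the length of a step with the decrease of $\sqrt{\mathcal L}$ is the device of Łojasiewicz, used in discrete time by Absil et al. (2005) and present in the potential of Oymak & Soltanolkotabi. The role of the $\mathcal O(m^{-1/2})$ Hessian bound was emphasized by Liu et al. (2020). Entrywise concentration of the kernel is used by Du et al. (2019) and EYK, and Gao & Tan (2025) bound the initial loss without assuming a small variance.

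Positivity of our monotone quantity is a condition of Newton–Kantorovich type. The same threshold appears in a solvability theorem of Polyak & Tremba (2017), where it is proved by restricting to a ball. In a related spirit, Min et al. (2021) bound the instantaneous convergence rate of linear networks through conserved quantities. To our knowledge, Lemma 4.3 and its use in place of trapping are new.

### 5.2 Width and Initialization Comparison

**Remark 2** (The Width in the Original Proof). Step 7 in Appendix B.4 of EYK requires the coordinatewise displacement bound $R$ to be $\mathcal O(\lambda_0/(n^2d^2g^4))$. Their Lemma 4.3 supplies $R=4g\sqrt n\,\|\boldsymbol r(0)\|/(\lambda_0\sqrt m)$. When $\|\boldsymbol r(0)\|$ is of order $\sqrt n$, these are compatible only for $m\gtrsim n^6d^4g^{10}/\lambda_0^4$. As written, that argument thus needs more width than the theorem states. Theorem 4.1 confirms that the stated width is sufficient.

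**Remark 3** (Why Arbitrary Variance Matters). Let $\boldsymbol H^\infty_*$ be the infinite-width kernel for $\sigma=0$. By (2) it is a multiple of the Gram matrix of the $\boldsymbol\psi_i$, so its rank is at most $dg$. Suppose it has a unit null vector $\boldsymbol v$. Then $\boldsymbol J^T\boldsymbol v$ vanishes at $\boldsymbol\alpha=\boldsymbol 0$ for every choice of signs. For general $\sigma$, Lemma 4.2 therefore gives

$$\lambda_0\le\mathbb E\|\boldsymbol J(\boldsymbol\alpha(0))^T\boldsymbol v\|^2\le K^2\,\mathbb E\|\boldsymbol\alpha(0)\|^2=nd^3g^5\sigma^2. \tag{3}$$

If $n>dg$ and $\sigma\le\delta/\sqrt{mng^3d}$, this yields $m\lambda_0\le d^2g^2$. The width condition and $\lambda_0\le dg^3$ yield $m\lambda_0\ge dg^3n^2$, a contradiction. Hence the small-variance hypothesis confines the theorem to $n\le dg$. Theorem 4.1 does not impose that hypothesis.

## 6 Conclusion

The convergence of first-layer KAN training follows from a global smoothness bound, a monotone quantity and a concentration estimate at initialization. The monotonicity argument uses only a Lipschitz Jacobian and the descent inequality, so it applies to any least-squares problem with these two properties. Joint training of both layers, where the Jacobian need not be globally Lipschitz, and stochastic gradients, where the loss need not decrease at every step, would require further ideas.

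## A Proof of Theorem 4.1

Assumption 1 gives $|h_p|,|h_p'|,|h_p''|\le g$ and $\|\boldsymbol\psi_i\|^2\le dg$.

### A.1 Proof of Lemma 4.2 (Global Smoothness)

By (1), the gradient of $u_i$ has blocks $m^{-1/2}h_p'(z_p^i)\boldsymbol\psi_i$. Its Hessian is block diagonal, with blocks $m^{-1/2}h_p''(z_p^i)\boldsymbol\psi_i\boldsymbol\psi_i^T$. Hence, at every $\boldsymbol\alpha$,

$$|r_i|\le g\sqrt m+1\le2g\sqrt m,\qquad\|\nabla u_i\|^2\le dg^3,\qquad\|\nabla^2u_i\|\le\frac{dg^2}{\sqrt m}. \tag{4}$$

Each of the $n$ rows of $\boldsymbol J$ is therefore $dg^2/\sqrt m$-Lipschitz. So $\boldsymbol J$ is $K$-Lipschitz in the Frobenius norm, and hence in the operator norm.

In the Hessian of the loss, the factors $\sqrt m$ cancel:

$$\|\nabla^2\mathcal L\|=\Big\|\sum_{i=1}^n\big(\nabla u_i\nabla u_i^T+r_i\nabla^2u_i\big)\Big\|\le3ndg^3\le\frac1\eta.$$

Taylor's theorem along the step now gives

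$$\mathcal L(t+1)\le\mathcal L(t)-\eta\|\nabla\mathcal L(t)\|^2+\frac\eta2\|\nabla\mathcal L(t)\|^2.\qquad\square$$

### A.2 Proof of Lemma 4.3 (Monotonicity)

Put

$$s_t=\sqrt{\lambda_{\min}(\boldsymbol H(t))}=\min_{\|\boldsymbol v\|=1}\|\boldsymbol J(t)^T\boldsymbol v\|,\qquad\rho_t=\|\boldsymbol r(t)\|,\qquad G_t=\|\nabla\mathcal L(t)\|.$$

If $\rho_t=0$, the iterate does not move and there is nothing to prove. Otherwise,

$$s_t-s_{t+1}\le K\eta G_t,\qquad s_t\le G_t/\rho_t,\qquad\eta G_t^2\le\rho_t^2-\rho_{t+1}^2.$$

The first inequality holds because a minimum of $K$-Lipschitz functions is $K$-Lipschitz and the step has length $\eta G_t$. The second follows by taking $\boldsymbol v=\boldsymbol r(t)/\rho_t$. The third is Lemma 4.2.

Apply them in this order, using $a^2-b^2\le2a(a-b)$ at both ends:

$$s_t^2-s_{t+1}^2\;\le\;2K\eta\,s_tG_t\;\le\;2K\,\frac{\eta G_t^2}{\rho_t}\;\le\;2K\,\frac{\rho_t^2-\rho_{t+1}^2}{\rho_t}\;\le\;4K(\rho_t-\rho_{t+1}). \tag{5}$$

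Thus $s_{t+1}^2-4K\rho_{t+1}\ge s_t^2-4K\rho_t$. $\square$

### A.3 Proof of Lemma 4.4 (Initialization)

Hoeffding's inequality (1963) states that an average of $m$ independent variables with values in $[-B,B]$ differs from its mean by more than $B\tau/\sqrt m$ with probability at most $2e^{-\tau^2/2}$. For our $\tau$, this bound is $2\delta^2/n^2$.

The hidden units are independent at initialization. By (2), each $H_{ii'}(0)$ is such an average, with $B=dg^3$ and mean $H^\infty_{ii'}$. By (1), so is each $u_i(0)/\sqrt m$, with $B=g$. Its mean is zero because the signs are centered and independent of $\boldsymbol\alpha(0)$.

There are $n^2+n\le2n^2$ averages in total. Outside an event of probability at most $4\delta^2\le\delta$, we therefore have

$$|H_{ii'}(0)-H^\infty_{ii'}|\le\frac\gamma n\qquad\text{and}\qquad|u_i(0)|\le g\tau\qquad\text{for all }i,i'.$$

The first bound gives $\|\boldsymbol H(0)-\boldsymbol H^\infty\|\le\|\boldsymbol H(0)-\boldsymbol H^\infty\|_F\le\gamma$. Since $\tau\ge2$, the second gives $|r_i(0)|\le g\tau+1\le\frac32g\tau$. $\square$

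### A.4 Proof of Theorem 4.1

The width condition says exactly that $\gamma\le\lambda_0/14$. On the event of Lemma 4.4 we have $\lambda_{\min}(\boldsymbol H(0))\ge\lambda_0-\gamma$ and $4K\|\boldsymbol r(0)\|\le6\gamma$. By Lemma 4.3, for every $t$,

$$\lambda_{\min}(\boldsymbol H(t))\ge\lambda_{\min}(\boldsymbol H(0))-4K\|\boldsymbol r(0)\|\ge\lambda_0-7\gamma\ge\frac{\lambda_0}2. \tag{6}$$

Hence $\|\nabla\mathcal L(t)\|^2=\boldsymbol r(t)^T\boldsymbol H(t)\boldsymbol r(t)\ge\lambda_0\mathcal L(t)$, and Lemma 4.2 gives

$$\mathcal L(t+1)\le\Big(1-\frac{\eta\lambda_0}2\Big)\mathcal L(t).$$

Finally, the step lengths satisfy $\eta G_t\le\sqrt{2\eta\mathcal L(t)}$ by Lemma 4.2, so they are summable. The iterates therefore converge, and their limit has zero loss by continuity. $\square$

## B Proof of Theorem 4.5

We work on the event of Lemma 4.4 and keep the notation of Appendix A.2. Put $\Lambda=ndg^3$. By (4), $\|\boldsymbol J\|^2\le\Lambda$ everywhere. Thus $\lambda_0\le\|\boldsymbol H^\infty\|\le\Lambda$ and $\|\boldsymbol I-\eta\boldsymbol H^\infty\|=1-\eta\lambda_0$.

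**Bounding the accumulated error.** The chain (5) contains the inequality $\eta s_tG_t\le2(\rho_t-\rho_{t+1})$. By (6), the polygonal path through the iterates therefore has length at most $\sqrt{8/\lambda_0}\,\rho_0$. Since $K\rho_0\le\frac32\gamma$, the Jacobian stays within $\frac32\gamma\sqrt{8/\lambda_0}$ of its initial value along this path.

Let $\bar{\boldsymbol J}(t)$ be the average of $\boldsymbol J$ over the segment from $\boldsymbol\alpha(t)$ to $\boldsymbol\alpha(t+1)$. Then

$$\boldsymbol r(t+1)=\big(\boldsymbol I-\eta\bar{\boldsymbol J}(t)\boldsymbol J(t)^T\big)\boldsymbol r(t),$$

and comparison with $\boldsymbol H(0)$ gives

$$\|\bar{\boldsymbol J}(t)\boldsymbol J(t)^T-\boldsymbol H^\infty\|\le3\gamma\sqrt{8\Lambda/\lambda_0}+\gamma\le10\gamma\sqrt{\Lambda/\lambda_0}=:\Delta.$$

Unrolling the recursion and using $\rho_t\le\rho_0\le\frac32g\tau\sqrt n$, we obtain

$$\|\boldsymbol r(t)-(\boldsymbol I-\eta\boldsymbol H^\infty)^t\boldsymbol r(0)\|\le\eta\Delta\rho_0\sum_{k\ge0}(1-\eta\lambda_0)^k=\frac{\Delta\rho_0}{\lambda_0}\le15\,g\tau^2\sqrt{\frac nm}\Big(\frac\Lambda{\lambda_0}\Big)^{3/2}.$$

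**Bounding the initial output.** Since $\phi_l(0)=0$, we have $|\phi_l(z)|\le|z|$. Averaging first over the signs gives

$$\mathbb E\|\boldsymbol u(0)\|^2=\frac1m\sum_{i,p,l}\mathbb E\,\phi_l(z_p^i(0))^2\le ndg^2\sigma^2.$$

By Markov's inequality, $\|\boldsymbol u(0)\|\le\sigma g\sqrt{nd/\delta}$ with probability at least $1-\delta$.

**Conclusion.** On both events, $\|\boldsymbol r(t)+(\boldsymbol I-\eta\boldsymbol H^\infty)^t\boldsymbol y\|\le\epsilon$ for all $t$. Expanding $\boldsymbol y$ in the eigenbasis proves the stated bound.

Now let $m\to\infty$ with $\sigma=\mathcal O(m^{-1/2})$. By dominated convergence, $\boldsymbol H^\infty$ tends to the matrix $\boldsymbol H^\infty_*$ of Remark 3. If that matrix were singular, (3) would give $\lambda_0=\mathcal O(1/m)$, contradicting the width condition for large $m$. Hence $\lambda_0$ tends to a positive limit, and $\epsilon=\mathcal O(m^{-1/2})$. $\square$
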